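# Value Equivalence Suffices for Square-Root Regret in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-based reinforcement learning (RL) when the model space $\mathcal M$ need not contain the true dynamics, but only a model that assigns the right action-values to all policies. We prove that this is enough to learn at the rates of a correctly specified model, up to factors of the horizon $H$. We introduce a value-aware loss function for which a form of posterior sampling has regret $O(H^4\sqrt{CT\log|\mathcal M|})$ over $T$ episodes, where $C$ is the coverability coefficient of the environment. The guarantee holds even if an adversary changes the dynamics before every episode, as long as the values and the bound $C$ are preserved. We also prove an $n^{-1/2}$ bound on the performance loss for discounted batch RL from $n$ individual transitions. Neither result uses a value function space or Bellman completeness.

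## 1 INTRODUCTION

A model-based RL agent selects a transition kernel $\mathcal P$ from a model space $\mathcal M$ and hands it to a planner. The analysis of such an agent usually assumes that the true kernel $\mathcal P^*$ belongs to $\mathcal M$. Farahmand et al. [2017] argued that this asks for too much. The planner uses the model only to take expectations of value functions, so the relevant error at a state-action pair $z$ is

$$|(\mathcal P-\mathcal P^*)V(z)|,\qquad\text{where } \mathcal PV(z)=\sum_{x'}\mathcal P(x'|z)V(x'),\tag{1}$$

and $V$ is a value function of the decision problem. As these functions are unknown, their Value-Aware Model Learning (VAML) takes the worst case over a function space $\mathcal F$. They bounded the resulting loss, but not the performance of the resulting policy.

Taking the worst case has a price. An agent that does not know which model is right has to include the value functions of the wrong models in $\mathcal F$. The good model is then tested on distinctions that do not matter in the real problem. Later guarantees for value-aware methods also require accuracy on such functions [Farahmand, 2018; Sun et al., 2019; Ayoub et al., 2020].

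For example, consider a delivery robot that can fall down a staircase. After a fall the delivery has failed, so a good model may describe the rest of the episode arbitrarily. A wrong model, which believes that some ways of landing are useful, has a value function that depends on the details of the fall. The good model fails to predict this function, and it can be rejected for that reason. Section 5.1 gives a small instance of this failure.

A model that is right about the *true* value functions of all policies is called properly value equivalent [Grimm et al., 2021]. Such a model suffices for planning. Does its presence in $\mathcal M$ also suffice for learning, and at what cost?

We show that it does, and that the cost is only polynomial in the horizon. Section 2 constructs a loss function that tests each model only on quantities that it would predict correctly if it were value equivalent. Section 3 proves the regret bound, whose dependence on $T$, $C$ and $|\mathcal M|$ is optimal up to a factor of $\sqrt{\log C}$. Section 4 treats the discounted batch problem for which VAML was proposed. Section 5 studies the assumptions through examples, and Section 6 discusses earlier work.

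## 2 LEARNING WITH A VALUE-EQUIVALENT MODEL

We consider episodic problems whose state space has layers $\mathcal X_1,\dots,\mathcal X_{H+1}$. A kernel maps $\mathcal Z_h=\mathcal X_h\times\mathcal A$ to distributions on $\mathcal X_{h+1}$. States and actions are finite to avoid measurability questions, but no bound depends on their number. As in VAML, the reward $r\ge0$ is known. We assume that $\sum_{h\le H}\max_{z\in\mathcal Z_h}r(z)\le1$.

Policies are Markov and may be randomized. The value functions $V^\pi_{\mathcal P}$ and $Q^\pi_{\mathcal P}$ take values in $[0,1]$ and vanish on the last layer. We measure the error of a model by

$$\varepsilon(\mathcal P,\mathcal P^*)=\max_\pi\|Q^\pi_{\mathcal P}-Q^\pi_{\mathcal P^*}\|_\infty .\tag{2}$$

Since $(\mathcal P-\mathcal P^*)V^\pi_{\mathcal P}=Q^\pi_{\mathcal P}-Q^\pi_{\mathcal P^*}-\mathcal P^*(V^\pi_{\mathcal P}-V^\pi_{\mathcal P^*})$, every policy satisfies

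$$\|(\mathcal P-\mathcal P^*)V^\pi_{\mathcal P}\|_\infty\le2\varepsilon(\mathcal P,\mathcal P^*).\tag{3}$$

By symmetry, the same holds for $V^\pi_{\mathcal P^*}$. Conversely, backward induction gives $\varepsilon(\mathcal P,\mathcal P^*)\le H\max_\pi\|(\mathcal P-\mathcal P^*)V^\pi_{\mathcal P^*}\|_\infty$. Up to these factors, (2) is the cost (1) at the true value functions.

Let $\mathcal M=\{\mathcal P_1,\dots,\mathcal P_N\}$ with $N\ge2$. Denote the optimal value functions of model $k$ by $V_k$ and $Q_k$, and fix a deterministic policy $\pi_k$ that is greedy for $Q_k$. The *gap*

$$G_k(x)=\max_aQ_k(x,a)-\min_aQ_k(x,a)\in[0,1]$$

measures how much the choice of action matters at $x$ according to model $k$.

### 2.1 What a Value-Equivalent Model Must Predict

A value-equivalent model remains accurate if we add rewards in proportion to its own gap.

**Lemma 1.** *Let $\sigma$ be a deterministic policy, $\theta\in\mathbb R$, and $f:\mathcal X\to[-b,b]$ with $b>0$. Let $U$ vanish on the last layer and satisfy*

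$$U(x)=\theta\, r(x,\sigma(x))+\mathcal P_kU(x,\sigma(x))+f(x)G_k(x).$$

*Then $\|(\mathcal P_k-\mathcal P^*)U\|_\infty\le(2|\theta|+4Hb)\,\varepsilon(\mathcal P_k,\mathcal P^*)$.*

*Proof.* For each layer $i\le H$, define two policies $\pi^{i,+}$ and $\pi^{i,-}$. Both follow $\sigma$ before layer $i$ and $\pi_k$ after it. At $x\in\mathcal X_i$, the policy $\pi^{i,\pm}$ takes a maximizer of $Q_k(x,\cdot)$ with probability $(\pm f(x))_+/b$, and a minimizer otherwise.

Let $W_i=V^{\pi^{i,+}}_{\mathcal P_k}-V^{\pi^{i,-}}_{\mathcal P_k}$. This function vanishes after layer $i$, equals $fG_k/b$ on layer $i$, and satisfies $W_i(x)=\mathcal P_kW_i(x,\sigma(x))$ before layer $i$. Hence $U=\theta V^\sigma_{\mathcal P_k}+b\sum_iW_i$. Apply (3) to each value function in this sum. □

### 2.2 Splitting a Value Function Among the Models

The agent keeps a distribution $\lambda$ with full support on the models. We write $\operatorname{av}_ju_j=\sum_j\lambda_ju_j$ and $\|u\|^2=\operatorname{av}_ju_j^2$.

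Suppose that the agent runs $\pi_j$ and earns less than model $j$ promised. To pay $\log N$ rather than $N$, it must turn this into evidence about many models. It cannot ask them all to predict $V_j$. We instead construct functions $U_{jk}$ such that model $k$ must predict $U_{jk}$ by Lemma 1, and such that $\operatorname{av}_kU_{jk}$ should be close to $V_j$.

For any policy $\sigma$, the function $V_j$ is the value of $\sigma$ in model $j$ after the reward is increased by $V_j-Q_j(\cdot,\sigma)$. We divide this increase among the models in proportion to their gaps.

Given a step size $0<\eta\le1/(8H^3)$, set

$$\alpha=\eta H,\qquad\tau=8\alpha H^2\le1,\qquad s_h=2\tau(H-h),\qquad L=\frac1{24000\,\eta H^5}.$$

We measure a vector of discrepancies $u\in[0,\infty)^N$ by

$$\Psi_s(u)=\max_{w\in[0,1]^N}\Big\{\operatorname{av}_j[w_ju_j]-\tfrac12\|w\|^2-s\max_jw_j\Big\}\ \ge 0.\tag{4}$$

This behaves like $\frac12\|u\|^2$, except that it grows linearly in large entries and ignores a part of $u$ whose average is $s$. Lemma 9 in the appendix lists its properties.

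Set $U_{jk}=0$ on the last layer. For $h=H,\dots,1$, first define for $z\in\mathcal Z_h$

$$\begin{aligned}
F_{jk}(z)&=\mathcal P_kU_{jk}(z), & e_j(z)&=\mathcal P_jV_j(z)-\operatorname{av}_kF_{jk}(z),\\
D_j(z)&=|e_j(z)|+\alpha(h+1)\operatorname{av}_k[F_{jk}(z)^2], &\quad \psi(z)&=\Psi_{s_h}(D(z)).
\end{aligned}$$

Then, for $x\in\mathcal X_h$, choose $\sigma(x)\in\operatorname{argmin}_a\psi(x,a)$ and define

$$\begin{aligned}
g_j(x)&=V_j(x)-Q_j(x,\sigma(x)),\qquad
\kappa_{jk}(x)=\frac{g_j(x)\,G_k(x)}{\bar G(x)+\tau},\\
U_{jk}(x)&=r(x,\sigma(x))+F_{jk}(x,\sigma(x))+\kappa_{jk}(x),
\end{aligned}\tag{5}$$

where $\bar G=\operatorname{av}_kG_k$. The counterpart of $D_j$ at a state $x\in\mathcal X_h$ is

$$Y_j(x)=|V_j(x)-\operatorname{av}_kU_{jk}(x)|+\alpha h\operatorname{av}_k[U_{jk}(x)^2].$$

Both $D_j$ and $Y_j$ combine the error of the splitting with its second moment. The policy $\sigma$ takes the action with the *smallest* discrepancy. As a result, the discrepancy at a state is controlled by that of whichever action the agent takes there. This prevents errors from growing exponentially with the horizon.

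Since $0\le g_j\le G_j\le1$, we have

$$0\le\kappa_{jk}\le\frac1\tau,\qquad\operatorname{av}_j\kappa_{jk}\le1,\qquad\operatorname{av}_k\kappa_{jk}\le1,\qquad\operatorname{av}_j\operatorname{av}_k\kappa_{jk}^2\le1.\tag{6}$$

The function $U_{jk}$ is the value of $\sigma$ in model $k$ under the reward $r+\kappa_{jk}$, and $\sigma$ does not depend on $j$. Therefore

$$0\le U_{jk},F_{jk}\le\frac{2H}\tau,\qquad\operatorname{av}_jU_{jk}\le 2H,\qquad \operatorname{av}_jF_{jk}\le2H.\tag{7}$$

### 2.3 The Loss Function

For $z\in\mathcal Z_h$, let $w(z)$ be the maximizer in (4) that defines $\psi(z)$. Let

$$\varsigma_j(z)=\operatorname{sign}e_j(z),\qquad \omega_{jk}(z)=2\alpha(h+1)F_{jk}(z)-\varsigma_j(z).$$

By (7) and the choice of $\tau$, we have $|\omega_{jk}|\le2$.

Suppose that the agent has drawn model $I$ and observed an episode with state-action pairs $Z_h=(X_h,A_h)$. The prediction errors of model $k$ are

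$$\delta_{k,h}=\mathcal P_kV_k(Z_h)-V_k(X_{h+1}),\qquad\delta_{jk,h}=F_{jk}(Z_h)-U_{jk}(X_{h+1}).$$

With $w$, $\varsigma$ and $\omega$ evaluated at $Z_h$, define

$$\Lambda_k=\sum_{h=1}^H\delta_{Ik,h},\qquad
\Gamma_{k,h}=w_k\varsigma_k\delta_{k,h}+\operatorname{av}_j[w_j\omega_{jk}\delta_{jk,h}],\qquad\Gamma_k=\sum_{h=1}^Hh\,\Gamma_{k,h}.$$

The loss of model $k$ is

$$\ell_k=-V_k(X_1)+\Lambda_k+L\,\Gamma_k.\tag{8}$$

The first term favors optimistic models. The second charges model $k$ for its share of the promise made by model $I$. The third charges the models responsible for a discrepancy between $V_j$ and $\operatorname{av}_kU_{jk}$.

**Algorithm 1** Online Learning with a Value-Equivalent Model

Initialize $\lambda$ to be uniform. In each episode:

1. Compute the functions of Section 2.2 from $\lambda$, and draw $I\sim\lambda$.
2. Let $\zeta$ be the first $h$ with $Y_I(X_h)>1$, or $H+1$ if there is none. Follow $\pi_I$ at steps $h<\zeta$, and follow $\sigma$ from step $\zeta$ on.
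3. Update $\lambda_k\propto\lambda_k\exp(-\eta\ell_k)$ with the loss (8).

## 3 REGRET ANALYSIS

Before episode $t$, an adversary who knows the algorithm and all previous episodes chooses an initial distribution $\rho_t$ and a kernel $\mathcal P^*_t$. Neither is revealed to the agent, and the draw of $I$ uses fresh randomness. A fixed MDP is a special case.

Let $J^*_t$ be the optimal expected return of this environment, and let $R_t$ be the return of the agent. Let $d^\pi_t(z)$ be the probability that $\pi$ visits $z$ in this environment.

**Assumption A1 (Coverability)** For all $t$ and $h\le H$, we have $\sum_{z\in\mathcal Z_h}\max_jd_t^{\pi_j}(z)\le C$.

This is the coverability condition of Xie et al. [2023], applied to the models' optimal policies. It concerns only the existence of a distribution that covers these policies, and the agent is not given one. It holds with $C=d|\mathcal A|$ when the environment has rank $d$, however large its state space.

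**Theorem 2.** *Let Assumption A1 hold. There is an absolute constant $c$ such that, for every $0<\eta\le1/(8H^3)$ and every $\mathcal P\in\mathcal M$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T(J^*_t-R_t)\le\frac{\log N+\mathbb E\sum_{t=1}^T\varepsilon(\mathcal P,\mathcal P^*_t)}{\eta}+c\,\eta\,CH^8T.$$

*In particular, suppose that some $\mathcal P\in\mathcal M$ has $\varepsilon(\mathcal P,\mathcal P^*_t)\le\varepsilon$ for all $t$. With $\eta=\frac1{8H^4}\min\big\{1,\sqrt{(\log N+T\varepsilon)/(CT)}\big\}$, the expected regret is*

$$O\Big(H^4\sqrt{CT\log N}+H^4\sqrt{C\varepsilon}\;T\Big).$$

The first term is the estimation error. Realizable contextual bandits with $C$ actions and binary rewards are the case $H=2$ of our problem, with a second layer that records the reward. Their minimax regret is $\Omega(\sqrt{CT\log N/\log C})$ for $N\ge C$ and large $T$ [Agarwal et al., 2012]. So even assuming $\mathcal P^*\in\mathcal M$ could improve the bound only by factors of $H$ and $\sqrt{\log C}$.

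The second term is the approximation error. It involves only the true values, and it cannot increase when models are added to $\mathcal M$. It can be zero while every model assigns zero likelihood to the data.

Since (2) is a pseudometric, an infinite $\mathcal M$ may be replaced by a $1/T$-cover. Then $\log N$ becomes the metric entropy of $\mathcal M$ with respect to (2), which does not count value-irrelevant differences between models.

*Proof of Theorem 2.* Let $\star$ be the index of $\mathcal P$. Fix an episode, and let $\mathbb E_t$ denote expectation given the past and the adversary's choice. Write $\varepsilon_t=\varepsilon(\mathcal P_\star,\mathcal P^*_t)$, $\psi_h=\psi(Z_h)$ and $\psi_{H+1}=0$. Define

$$S=\sum_{h=1}^H\psi_h,\qquad\Delta=\sum_{h\le\zeta}\min\{1,Y_I(X_h)\}+\sum_{h<\zeta}\min\{1,D_I(Z_h)\}.$$

Thus $S$ measures the discrepancies of all models along the episode, and $\Delta$ measures those of the sampled model.

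We first bound the loss of model $\star$. Lemma 1 with $\theta=1$ and $b=1/\tau$ gives

$$\mathbb E_t\Lambda_\star\le\frac{6H^2\varepsilon_t}\tau\le\frac{3\varepsilon_t}{4\eta}.$$

Given $Z_h$, the function $\operatorname{av}_j[w_j(Z_h)\omega_{j\star}(Z_h)U_{j\star}(\cdot)]$ also has the form required by Lemma 1. It has $|\theta|\le2$, and we may take $b=2$ because $\operatorname{av}_jg_j\le\bar G$. Together with (3), this gives $\mathbb E_t\Gamma_{\star,h}\le14H\varepsilon_t$, so $\mathbb E_t\Gamma_\star\le14H^3\varepsilon_t$. Finally, $\mathbb E_tV_\star(X_1)\ge J^*_t-\varepsilon_t$. As $\eta\le1/8$, these bounds imply

$$\mathbb E_t\ell_\star\le-J^*_t+\varepsilon_t/\eta.\tag{9}$$

We next bound the average loss from below, using three propositions that are proved afterwards. Proposition 3 states that

$$\operatorname{av}_k\Gamma_k\ge S,\qquad\operatorname{av}_k\Gamma_k^2\le4000H^5S,\qquad|\Gamma_k|\le9H^3.\tag{10}$$

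Proposition 4 provides numbers $\Lambda'_k\le\Lambda_k$ with

$$\operatorname{av}_k\Lambda'_k\ge V_I(X_1)-R_t-3H\Delta,\qquad\alpha\operatorname{av}_k[(\Lambda'_k)^2]\le H^2\Delta,\qquad|\Lambda'_k|\le\frac{2H^2}\tau.\tag{11}$$

Let $\ell'_k=-V_k(X_1)+\Lambda'_k+L\Gamma_k\le\ell_k$. Then $\eta|\ell'_k|\le\frac18+\frac14+\frac9{24000}\le1$, and

$$\eta\operatorname{av}_k[(\ell'_k)^2]\le3\eta\Big(1+\frac{H^2\Delta}\alpha+4000L^2H^5S\Big)=3\eta+3H\Delta+\frac L2S.$$

Since $I$ and $X_1$ are independent, $\mathbb E_tV_I(X_1)=\mathbb E_t\operatorname{av}_kV_k(X_1)$. Hence

$$\mathbb E_t\operatorname{av}_k\big[\ell'_k-\eta(\ell'_k)^2\big]\ge-\mathbb E_tR_t-3\eta+\frac L2\mathbb E_tS-6H\,\mathbb E_t\Delta.\tag{12}$$

Proposition 5 with $K=L/(24H)$ gives

$$6H\,\mathbb E_t\Delta\le\frac L2\mathbb E_tS+12CH^2\Big(\frac{24H}L+2\tau H\Big).$$

As $C\ge1$, the right-hand side of (12) is therefore at least $-\mathbb E_tR_t-c\eta CH^8$. Subtract (9), sum over the episodes, and apply Lemma 8 to obtain the first claim.

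The second claim follows by substituting $\eta$. If the minimum in its definition equals one, the trivial bound $T$ suffices. □

**Proposition 3.** *For every $h\le H$, $x\in\mathcal X_h$ and $a\in\mathcal A$,*

$$\Psi_{s_{h-1}}(Y(x))\le\psi(x,a).\tag{13}$$

*Moreover, (10) holds for every episode.*

*Proof.* Let $z=(x,\sigma(x))$. Since $V_j(x)=r(z)+\mathcal P_jV_j(z)+g_j(x)$, definition (5) gives

$$V_j(x)-\operatorname{av}_kU_{jk}(x)=e_j(z)+\frac{\tau g_j(x)}{\bar G(x)+\tau}.$$

Apply the inequality $h(u+v)^2\le(h+1)u^2+2H^2v^2$ to $U_{jk}=F_{jk}+(r+\kappa_{jk})$. We obtain $Y_j(x)\le D_j(z)+p_j$, where

$$p_j=\frac{\tau g_j(x)}{\bar G(x)+\tau}+2\alpha H^2\operatorname{av}_k[(r(z)+\kappa_{jk}(x))^2].$$

By (6), $\operatorname{av}_jp_j\le\tau+8\alpha H^2=s_{h-1}-s_h$. Lemma 9(a) gives $\Psi_{s_{h-1}}(Y(x))\le\psi(z)$, and (13) follows from the choice of $\sigma$.

Now fix a step $h$ of the episode. Evaluate $F$, $D$, $w$, $\varsigma$ and $\omega$ at $Z_h$, and evaluate $U$ and $Y$ at $X_{h+1}$. We have $\Psi_{s_h}(Y)\le\psi_{h+1}$, by (13) if $h<H$ and because $Y=0$ if $h=H$. Convexity of the absolute value and of the square gives

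$$D_j-Y_j\le\varsigma_j\delta_{j,h}+\operatorname{av}_k[\omega_{jk}\delta_{jk,h}].$$

Multiply by $w_j$, average over $j$, and use Lemma 9(b) to get

$$\operatorname{av}_k\Gamma_{k,h}\ge\operatorname{av}_j[w_j(D_j-Y_j)]\ge\psi_h-\psi_{h+1}.$$

Since $\sum_hh(\psi_h-\psi_{h+1})=S$, the first inequality in (10) follows.

For the other two, note that

$$|\Gamma_{k,h}|\le w_k+2\operatorname{av}_j[w_jF_{jk}]+2\operatorname{av}_j[w_jU_{jk}].$$

By (7), this is at most $9H$, so $|\Gamma_k|\le9H^3$. Next apply Lemma 9(d), with $s=s_h$ and $q=\alpha(h+1)$, to the pairs $(M,u)=(F,D)$ and $(M,u)=(U,Y)$. Its conditions follow from (7) and the definitions of $D$ and $Y$. We have $4s/q+8H\le72H^3/h$, and $\|w\|^2\le2\psi_h$ by Lemma 9(b). Thus

$$\operatorname{av}_k\Gamma_{k,h}^2\le6\psi_h+\frac{12H^3}h\big(296\psi_h+8\psi_{h+1}\big).$$

By the Cauchy-Schwarz inequality, $\operatorname{av}_k\Gamma_k^2\le H\sum_hh^2\operatorname{av}_k\Gamma_{k,h}^2\le4000H^5S$. □

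**Proposition 4.** *For every episode of Algorithm 1, there are numbers $\Lambda'_k\le\Lambda_k$ that satisfy (11).*

*Proof.* First suppose that $\Delta<1$. Then the agent follows $\pi_I$ throughout, and no term in $\Delta$ is truncated. Take $\Lambda'_k=\Lambda_k$. The Bellman equation of model $I$ gives $\sum_h\delta_{I,h}=V_I(X_1)-R_t$. Both $|\delta_{I,h}-\operatorname{av}_k\delta_{Ik,h}|$ and $\alpha\operatorname{av}_k\delta_{Ik,h}^2$ are at most $D_I(Z_h)+Y_I(X_{h+1})$, the latter because $F$ and $U$ are nonnegative. Summing over $h$ and using Cauchy-Schwarz yields

$$\operatorname{av}_k\Lambda_k\ge V_I(X_1)-R_t-\Delta,\qquad\alpha\operatorname{av}_k\Lambda_k^2\le H\Delta.$$

Now suppose that $\Delta\ge1$. Rearranging the definition of $\Lambda_k$ gives

$$\Lambda_k=U_{Ik}(X_1)-\sum_{h=1}^H\big[U_{Ik}(X_h)-F_{Ik}(Z_h)\big].$$

For $h<\zeta$, the bracket is at most $B_{k,h}:=U_{Ik}(X_h)$. For $h\ge\zeta$, the agent follows $\sigma$, so the bracket equals $B_{k,h}:=r(Z_h)+\kappa_{Ik}(X_h)$. In both cases,

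$$0\le B_{k,h}\le2H/\tau,\qquad \operatorname{av}_kB_{k,h}\le2,\qquad\alpha\operatorname{av}_kB_{k,h}^2\le1.$$

For $h<\zeta$, this follows from (7) and $Y_I(X_h)\le1$. For $h\ge\zeta$, it follows from (6), which gives $B_{k,h}\le2/\tau$, and from $4\alpha\le\tau$. Take $\Lambda'_k=-\sum_hB_{k,h}$. Then $\operatorname{av}_k\Lambda'_k\ge-2H\ge1-3H\Delta$ and $\alpha\operatorname{av}_k[(\Lambda'_k)^2]\le H^2\le H^2\Delta$.

In either case, $\Lambda'_k$ is a sum of $H$ terms of absolute value at most $2H/\tau$. □

**Proposition 5.** *Under Assumption A1, for every $K>0$,*

$$\mathbb E_t\Delta\le2K\,\mathbb E_tS+2CH\Big(\frac1K+2\tau H\Big).$$

*Proof.* Fix $h\le H$. For $z\in\mathcal Z_h$, let $m(z)=\max_jd_t^{\pi_j}(z)$. Let $d_j(z)$ be the probability that $Z_h=z$ and $h<\zeta$, given $I=j$. Before step $\zeta$ the agent follows $\pi_j$, so $d_j(z)\le m(z)$. Apply Lemma 9(c) with $u=D(z)$ and $s=s_h$, and sum over $z$. This gives

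$$\mathbb E_t\big[\mathbb I\{h<\zeta\}\min\{1,D_I(Z_h)\}\big]\le K\,\mathbb E_t\psi_h+C(1/K+2\tau H).$$

For the state terms, let $d_j(x)$ be the probability that $X_h=x$ and $h\le\zeta$, given $I=j$. It is at most $\sum_am(x,a)$. Lemma 9(c) with $u=Y(x)$ and $s=s_{h-1}$, followed by (13), gives the same bound. Sum over $h$, noting that $Y$ vanishes on the last layer. □

## 4 THE DISCOUNTED BATCH PROBLEM

We turn to the setting of Farahmand et al. [2017]. There are no layers, the discount factor is $0\le\gamma<1$, and $H=1/(1-\gamma)$. The known reward takes values in $[0,1-\gamma]$. The maximum in (2) is now over stationary policies, and (3) holds with its left-hand side multiplied by $\gamma$.

For an initial distribution $\rho$, write $\rho V=\sum_x\rho(x)V(x)$ and $J(\pi)=\rho V^\pi_{\mathcal P^*}$. Let $d^\pi$ be the normalized discounted occupancy of $\pi$ under $\mathcal P^*$. The data are $n$ independent transitions with $Z_t\sim\nu$ and $X'_t\sim\mathcal P^*(\cdot|Z_t)$. We write $\|\cdot\|_\nu$ for the $L_2(\nu)$-norm.

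**Assumption A2 (Behavior Data)** For every state $x$, we have $\gamma\sum_z\nu(z)\mathcal P^*(x|z)\le\sum_a\nu(x,a)$.

This holds whenever $\nu$ is a stationary distribution or a discounted occupancy of some behavior policy. The agent need not know that policy.

The algorithm replaces an arbitrary function $\bar V:\mathcal X\to[0,1]$ by a value function of model $k$ that follows $\bar V$ as closely as the actions allow. This function is defined by

$$\tilde Q_k=r+\gamma\mathcal P_k\tilde V_k,\qquad\tilde V_k(x)=\operatorname{median}\Big\{\min_a\tilde Q_k(x,a),\ \bar V(x),\ \max_a\tilde Q_k(x,a)\Big\}.\tag{14}$$

These equations define a $\gamma$-contraction in $\tilde Q_k$, so they have a unique solution. Since $\tilde V_k(x)$ is a convex combination of the numbers $\tilde Q_k(x,a)$, the function $\tilde V_k$ is the value of a stationary policy in model $k$. In particular, (3) applies to it.

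**Algorithm 2** Batch Learning with a Value-Equivalent Model

Fix $\beta\in(0,1]$ and $\eta=1/(96H)$. Initialize two distributions $\lambda$ and $\mu$ on the models to be uniform. For $t=1,\dots,n$:

1. Find a stationary policy $\hat\pi_t$ that is greedy for $\bar Q=\sum_k\lambda_kQ^{\hat\pi_t}_{\mathcal P_k}$. Let $\bar V=\max_a\bar Q(\cdot,a)$.
2. Solve (14). Set $w_k(x,a)=(\tilde Q_k(x,a)-\bar V(x))_+$ and $\bar w=\sum_k\mu_kw_k$.
3. Compute $\delta_k=r(Z_t)+\gamma V^{\hat\pi_t}_{\mathcal P_k}(X'_t)-Q^{\hat\pi_t}_{\mathcal P_k}(Z_t)$ and $\bar\delta=\sum_k\lambda_k\delta_k$.
4. Update $\lambda_k\propto\lambda_ke^{-\eta\ell_k}$ and $\mu_k\propto\mu_ke^{-\eta\tilde\ell_k}$, where
$$\ell_k=\beta\,\rho V^{\hat\pi_t}_{\mathcal P_k}+\bar w(Z_t)\delta_k,\qquad\tilde\ell_k=\frac{w_k(Z_t)^2}{8H}-w_k(Z_t)\bar\delta.$$

Return a policy $\hat\pi$ drawn uniformly from $\hat\pi_1,\dots,\hat\pi_n$.

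The policy in Step 1 exists by Kakutani's fixed-point theorem. Indeed, $\sum_k\lambda_kQ^\pi_{\mathcal P_k}$ is continuous in $\pi$, so its greedy policies form a nonempty convex set with a closed graph. Note that $\bar V=\sum_k\lambda_kV^{\hat\pi_t}_{\mathcal P_k}$.

**Theorem 6.** *Let Assumption A2 hold, and let $\varepsilon=\min_{\mathcal P\in\mathcal M}\varepsilon(\mathcal P,\mathcal P^*)$. For every policy $\pi$ with $\sum_zd^\pi(z)^2/\nu(z)\le C$, Algorithm 2 satisfies*

$$J(\pi)-\mathbb EJ(\hat\pi)\le\frac H\beta\Big(\frac{192\log N}n+24\varepsilon^2\Big)+2\beta H^3C+3H\varepsilon.$$

*With $\beta=\min\big\{1,H^{-1}\sqrt{(\log(N)/n+\varepsilon^2)/C}\big\}$, the performance loss is*

$$O\bigg(H^2\sqrt{\frac{C\log N}n}+H^2\sqrt C\,\varepsilon\bigg).$$

Only the comparator $\pi$ has to be covered by the data. The dependence on $C$, $N$ and $n$ is the one obtained by Uehara and Sun [2022] for pessimistic maximum likelihood when $\mathcal P^*\in\mathcal M$.

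*Proof of Theorem 6.* Let $\star$ be the index of a best model, and let $\mathbb E_t$ denote expectation given the first $t-1$ transitions. Write $W=\sum_k\mu_kw_k(Z_t)^2$, so that $\bar w(Z_t)^2\le W$. Since $w_k\in[0,1]$ and $|\delta_k|\le1$, both losses are bounded by $2$ in absolute value. Moreover, $\ell_k^2\le2\beta^2+2W$ and $\tilde\ell_k^2\le4w_k(Z_t)^2$.

The terms $\bar w(Z_t)\bar\delta$ cancel when the two average losses are added. Hence

$$\sum_k\lambda_k(\ell_k-\eta\ell_k^2)+\sum_k\mu_k(\tilde\ell_k-\eta\tilde\ell_k^2)\ge\beta\,\rho\bar V+\frac W{16H}-\beta^2.\tag{15}$$

By (2) and (3),

$$\mathbb E_t\ell_\star\le\beta J(\hat\pi_t)+\beta\varepsilon+2\varepsilon\|\bar w\|_\nu\le\beta J(\hat\pi_t)+\beta\varepsilon+\frac{\mathbb E_tW}{16H}+16H\varepsilon^2.$$

The two inequalities of Proposition 7 below, each combined with $2uv\le u^2+v^2$, give

$$\mathbb E_t\tilde\ell_\star\le-\frac{\|w_\star\|_\nu^2}{4H}+8H\varepsilon^2,\qquad
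\beta\,\rho\bar V+\frac{\|w_\star\|_\nu^2}{4H}\ge\beta J(\pi)-\beta^2H^3C-2\beta H\varepsilon.$$

Subtract $\ell_\star+\tilde\ell_\star$ from the left-hand side of (15). As $C\ge1$, the conditional expectation of the result is at least

$$\beta\big(J(\pi)-J(\hat\pi_t)\big)-2\beta^2H^3C-3\beta H\varepsilon-24H\varepsilon^2.$$

By Lemma 8, applied to both $\lambda$ and $\mu$, its sum over $t$ is at most $192H\log N$. Dividing by $\beta n$ proves the first claim. The second follows by substitution, and is trivial if $\beta=1$. □

**Proposition 7.** *Under the conditions of Theorem 6, in every round,*

$$\mathbb E_t[w_\star(Z_t)\bar\delta]\ge\frac{\|w_\star\|_\nu^2}{2H}-2\varepsilon\|w_\star\|_\nu,\qquad
J(\pi)\le\rho\bar V+H\sqrt C\,\|w_\star\|_\nu+2H\varepsilon.$$

*Proof.* Drop the index $\star$, and let $u=(\tilde V-\bar V)_+$. By (3), $\tilde Q=r+\gamma\mathcal P^*\tilde V+\xi$ with $\|\xi\|_\infty\le2\varepsilon$.

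If $\tilde V(x)>\bar V(x)$, then $\tilde V(x)=\min_a\tilde Q(x,a)$. If $\tilde V(x)<\bar V(x)$, then $\tilde V(x)=\max_a\tilde Q(x,a)$. It follows that for every $x$ and every action $a$,

$$u(x)\le w(x,a),\qquad\tilde Q(x,a)-\tilde V(x)\le w(x,a)-u(x).\tag{16}$$

Since $\bar V\ge\bar Q$, we have $w^2\le w(\tilde Q-\bar Q)$. Also $\bar\delta=r(Z_t)+\gamma\bar V(X'_t)-\bar Q(Z_t)$. Therefore

$$\|w\|_\nu^2\le\mathbb E_t[w(Z_t)\bar\delta]+\gamma\,\mathbb E_t[w(Z_t)u(X'_t)]+2\varepsilon\|w\|_\nu.$$

Assumption A2 and the first part of (16) give $\gamma\,\mathbb E_t[u(X'_t)^2]\le\|w\|_\nu^2$. By Cauchy-Schwarz, the middle term is at most $\sqrt\gamma\,\|w\|_\nu^2$. The first claim follows because $1-\sqrt\gamma\ge1/(2H)$.

For the second claim, telescoping along a trajectory of $\pi$ and using (16) gives

$$J(\pi)-\rho\tilde V=H\,\mathbb E_{d^\pi}[r+\gamma\mathcal P^*\tilde V-\tilde V]\le H\,\mathbb E_{d^\pi}[w-u]+2H\varepsilon.$$

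Now use $\rho\tilde V\le\rho\bar V+\rho u$, together with $\rho u\le H\,\mathbb E_{d^\pi}u$ and $\mathbb E_{d^\pi}w\le\sqrt C\,\|w\|_\nu$. □

## 5 ON THE ROLE OF THE ASSUMPTIONS

We return to the episodic problem and study three examples with two actions.

### 5.1 The Usual Losses Can Reject a Value-Equivalent Model

Let $H=3$. The first layer has one state, and the second has states $y_1,y_2,y_3$. The third has a goal with reward one and a state with reward zero. Actions matter only in the first layer.

| Kernel | First action leads to | Second action leads to | Probability of the goal from $y_1,y_2,y_3$ |
|---|---|---|---|
| $\mathcal P^*$ | $y_1$ | $y_3$ | $1/2,\ 1/2,\ 5/8$ |
| $\mathcal P_1$ | $y_2$ | $y_3$ | $1/2,\ 1/2,\ 5/8$ |
| $\mathcal P_2$ | $y_1$ | $y_3$ | $3/4,\ 1/4,\ 5/8$ |

Here $\varepsilon(\mathcal P_1,\mathcal P^*)=0$, while planning with $\mathcal P_2$ loses $1/8$ per episode. Only episodes that take the first action distinguish the models, and $\mathcal P_1$ gives them zero likelihood.

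With $\mathcal F=\{V_1,V_2\}$, the squared VAML cost along such an episode is $1/4$ for $\mathcal P_1$ and $1/16$ for $\mathcal P_2$. The numbers are the same for an agent that plans with $\mathcal P_2$ and fits only its current value function $V_2$. All three criteria prefer the wrong model, however much data is available.

### 5.2 The Problem Does Not Reduce to a Small Value Function Space

One might collect all functions $Q^\pi_{\mathcal P}$ into a function space and apply a value-based method. Consider a model that moves from $x_i$ to $y_i$ for $i=1,\dots,m$, where the two actions at $y_i$ pay zero and one. On the first layer, $Q^\pi$ can be any binary vector.

A space that approximates all these functions to within less than $1/2$ has at least $2^m$ elements. Its log-cardinality thus grows with the number of states even for a single model, whereas our bounds do not.

### 5.3 Coverability of the Models Is Not Enough

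Let $H\ge2$, and let layer $h<H$ consist of a sink and the binary strings of length $h-1$. Let layer $H$ consist of a sink and a goal with reward one. Episodes start at the empty string, and sinks lead to sinks.

For $\theta\in\{0,1\}^{H-1}$, the environment $\mathcal P^*_\theta$ appends each action to the string. It reaches the goal exactly when the action sequence is $\theta$. The model $\mathcal P_\theta$ differs only in moving to the sink whenever the new string is not a prefix of $\theta$.

Then $\varepsilon(\mathcal P_\theta,\mathcal P^*_\theta)=0$ and $\log N<H$. Each model, viewed as an environment, satisfies Assumption A1 with $C=4$. Yet an episode in $\mathcal P^*_\theta$ tests only one action sequence. For uniformly random $\theta$ and $T=2^{H-2}$, every agent has expected regret at least $T/2$. So Assumption A1 cannot be replaced by the same condition on the models.

## 6 DISCUSSION AND FUTURE WORK

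We showed that a model space needs to contain only a model with the right values. Under standard coverage conditions, and with behavior data in the batch case, this gives the rates of a correctly specified model up to factors of the horizon. To our knowledge, these rates were not previously established under proper value equivalence.

Grimm et al. [2020, 2021] introduced value equivalence and studied its sufficiency for planning. The learning guarantees of Farahmand [2018], Sun et al. [2019] and Ayoub et al. [2020] require the model space to be accurate on value functions that the learner produces, which need not be true ones. Voloshin et al. [2021] use additional spaces of density ratios and value functions. Jiang [2024] and Voelcker et al. [2025] show that popular sample-based value-aware losses can select the wrong model in stochastic environments.

In a different line of work, Xie et al. [2023] obtain square-root regret under coverability and Bellman completeness. Mhammedi et al. [2024] remove completeness by resetting a simulator to visited states. Without completeness, batch learning can be intractable for general data distributions [Foster et al., 2022]. Policy evaluation can be intractable even with behavior data when only the target policy's values are realized [Jia et al., 2024].

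The closest work concerns environments in which every $Q^\pi$ is linear in known features. Weisz et al. [2023] solve the online problem. Tkachuk et al. [2024] solve the finite-horizon batch problem with full trajectories and coverage of all policies, and Zheng [2026] studies computational efficiency. The observation that realizing all policies yields a form of completeness where actions matter is due to Weisz et al., and Lemma 1 is its model-based counterpart. Their way of locating these states uses linear structure, which the splitting (5) avoids.

Several other ingredients are borrowed. The optimistic term in (8) and the decoupling idea in Proposition 5 come from optimistic posterior sampling [Zhang, 2022; Agarwal and Zhang, 2022]. Adversaries restricted to one set of environments are studied in general frameworks by Liu et al. [2025] and Appel and Kosoy [2025]. Algorithm 2 uses pessimism at the initial state as in Xie et al. [2021], and its first step resembles planning in multi-model MDPs [Steimle et al., 2021]. Policies that aim at a prescribed value, as in (14), appear in Dima et al. [2024].

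Our results have limitations. The bounds hold in expectation, the tuned rates use upper bounds on $C$ and $\varepsilon$, and we have not optimized the powers of $H$. The error (2) is a supremum over all policies, and Lemma 1 shows that it constrains transitions into every state with a large gap. We do not know whether the dependence on $\sqrt\varepsilon$ in Theorem 2 is necessary. Finally, both algorithms enumerate the models, and Algorithm 2 requires a fixed point. Finding versions that access $\mathcal M$ only through an optimization oracle is an interesting problem.

## A AUXILIARY RESULTS

### A.1 Exponential Weights

The following bound is standard [Cesa-Bianchi and Lugosi, 2006].

**Lemma 8.** *Let $\lambda_1$ be uniform and $\lambda_{t+1,k}\propto\lambda_{t,k}e^{-\eta\ell_{t,k}}$. If $-1/\eta\le\ell'_{t,k}\le\ell_{t,k}$, then for every index $\star$,*

$$\sum_t\Big(\sum_k\lambda_{t,k}\big[\ell'_{t,k}-\eta(\ell'_{t,k})^2\big]-\ell_{t,\star}\Big)\le\frac{\log N}\eta.$$

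*Proof.* Let $M_t=\sum_k\lambda_{t,k}e^{-\eta\ell_{t,k}}$. Since $e^u\le1+u+u^2$ for $u\le1$, we have $\log M_t\le-\eta\sum_k\lambda_{t,k}[\ell'_{t,k}-\eta(\ell'_{t,k})^2]$. The logarithm of the final weight of $\star$ is $-\log N-\sum_t(\eta\ell_{t,\star}+\log M_t)$, and it is at most zero. □

### A.2 Properties of $\Psi_s$

**Lemma 9.** *Let $u,u'\in[0,\infty)^N$ and $s\ge0$.*

*(a) If $u'\le u+p$ with $p\ge0$ and $\operatorname{av}_jp_j\le s'$, then $\Psi_{s+s'}(u')\le\Psi_s(u)$.*

*(b) The maximizer $w$ defining $\Psi_s(u)$ satisfies $\|w\|^2\le2\Psi_s(u)$ and $\operatorname{av}_j[w_j(u_j-u'_j)]\ge\Psi_s(u)-\Psi_s(u')$.*

*(c) If $0\le d_j\le m$, $\bar d=\operatorname{av}_jd_j$ and $K>0$, then*

$$\operatorname{av}_j[d_j\min\{1,u_j\}]\le K\bar d\,\Psi_s(u)+m(1/K+s).$$

*(d) Suppose that $M_{jk}\ge0$ and $q>0$ satisfy $\operatorname{av}_jM_{jk}\le2H$, $\operatorname{av}_kM_{jk}\le1+u_j$ and $q\operatorname{av}_kM_{jk}^2\le u_j$. Then for every $w\in[0,1]^N$,*

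$$\operatorname{av}_k\big[(\operatorname{av}_j[w_jM_{jk}])^2\big]\le\Big(\frac{4s}q+8H\Big)\|w\|^2+8H\,\Psi_s(u).$$

*Proof.* (a) Use $\operatorname{av}_j[w_jp_j]\le s'\max_jw_j$ in (4).

(b) Along the segment $\{\theta w:0\le\theta\le1\}$, the objective in (4) is largest at $\theta=1$. Its derivative there is nonnegative, so $\operatorname{av}_j[w_ju_j]-s\max_jw_j\ge\|w\|^2$. This gives the first inequality. The second holds because $w$ is feasible in the definition of $\Psi_s(u')$.

(c) If $K\bar d\le m$, the left-hand side is at most $\bar d\le m/K$. Otherwise $w_j=d_j/(K\bar d)$ is feasible in (4). Multiply the resulting inequality by $K\bar d$ and use $\operatorname{av}_jd_j^2\le m\bar d$.

(d) The quantity $s\max_jw_j$ is the maximum of $\operatorname{av}_j[w_jv_j]$ over the compact convex set of $v\ge0$ with $\operatorname{av}_jv_j\le s$. By the minimax theorem, there is a single such $v$ for which

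$$\operatorname{av}_j[w'_j(u_j-v_j)]\le\Psi_s(u)+\tfrac12\|w'\|^2\qquad\text{for all }w'\in[0,1]^N.\tag{17}$$

Let $\chi_j=\mathbb I\{u_j>2v_j\}$. For the indices with $\chi_j=0$, Cauchy-Schwarz gives

$$\operatorname{av}_k\big[(\operatorname{av}_j[(1-\chi_j)w_jM_{jk}])^2\big]\le\frac{\|w\|^2}{q}\operatorname{av}_j[(1-\chi_j)u_j]\le\frac{2s}q\|w\|^2.$$

For the others, $u_j\le2(u_j-v_j)$. Cauchy-Schwarz with weights $M_{jk}$, followed by (17) with $w'_j=\chi_jw_j^2$, gives

$$\operatorname{av}_k\big[(\operatorname{av}_j[\chi_jw_jM_{jk}])^2\big]\le2H\operatorname{av}_j[\chi_jw_j^2(1+u_j)]\le4H\big(\|w\|^2+\Psi_s(u)\big).$$

The quantity in (d) is at most twice the sum of these two bounds. □
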